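# On the Exact Worst-Case Posterior Rate over Unbounded Sobolev Ellipsoids in Random Design Regression

Claude

*Autonomous unpublished manuscript*

*Sulla Velocità Esatta di Convergenza a Posteriori, nel Caso Peggiore, su Ellissoidi di Sobolev non Uniformemente Limitati*

**Riassunto:** Si studia la regressione con disegno aleatorio uniforme ed errori gaussiani di varianza nota. Per leggi iniziali su un ellissoide di Sobolev trigonometrico di regolarità $q>0$, si determina l'esatta velocità di convergenza a posteriori in $L_2$ garantita da una condizione di massa iniziale sul modello di regolarità $p\ge q$. Se $p=q<1/2$, essa è polinomialmente più lenta di quella minimax, anche per lo stimatore bayesiano.

**Abstract:** We consider regression with uniform random design and Gaussian errors of known variance. The prior lives on a trigonometric Sobolev ellipsoid of smoothness $q>0$. It satisfies the prior mass condition at rate $\epsilon_n=n^{-p/(2p+1)}$ on an ellipsoid of smoothness $p\ge q$ containing the true function. We find the exact worst-case $L_2$ contraction rate of the ordinary and of the fractional posteriors. For $p=q<1/2$ it is $(\epsilon_n^2/\log n)^q$, also for the Bayes' estimator, which is polynomially slower than the minimax rate. For $p=q=1/2$ nothing is lost, although the class is not uniformly bounded.

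**Keywords:** Bayesian adaptive estimation, lower bound, prior mass, random design, unbounded regression function.

## 1. Introduction

In random design regression the likelihood sees a function only at the design points, whereas the error is measured over the whole design space. The two are customarily linked by a uniform bound on the parameter space. We ask how much is lost without this bound.

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent observations with law $P_0$, where
$$Y_i=r_0(X_i)+\xi_i .$$
Here $X_i$ is uniform on $[0,1]$ and independent of $\xi_i\sim N(0,\sigma^2)$. The variance is known, and we rescale so that $\sigma=1$. Let $\{\phi_j\}_{j\ge1}$ be an orthonormal system with $\|\phi_j\|_\infty\le L$. For $r=\sum_jr_j\phi_j$ and real $q>0$, put
$$|r|_q^2=\sum_j j^{2q}r_j^2,\qquad \mathcal R_q(Q)=\{r:|r|_q^2<Q\}.$$
For the trigonometric system, $\mathcal R_q(Q)$ is uniformly bounded exactly when $q>1/2$. The rate $\epsilon_n=n^{-p/(2p+1)}$ is nevertheless attained on $\mathcal R_p(Q)$, for every $p>0$, by a truncated series estimator, because $n^{-1}\sum_iY_i\phi_j(X_i)$ has variance at most $L^2(Q+1)/n$.

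The ellipsoids are nested, so a mixture of priors over a list of them with least index $q$ is a prior $\Pi$ on $\mathcal R_q(Q)$. Suppose that $r_0\in\mathcal R_p(Q)$ with $p\ge q$ and that, for positive constants and all large $n$,
$$\Pi(\{r\in\mathcal R_p(Q):\|r-r_0\|_2\le c_0\epsilon_n\})\ge c_1e^{-C_0n\epsilon_n^2}.\tag{1}$$
Let $R_n(r)$ be the likelihood ratio of $r$ to $r_0$. For fixed $0<\alpha\le1$, define the posterior by $d\Pi_n\propto R_n^\alpha\,d\Pi$ and the Bayes' estimator by $\hat r_n=\int r\,d\Pi_n$. The ordinary posterior has $\alpha=1$.

Scricciolo (n.d., Theorem 1) states that, for uniformly bounded classes, (1) gives the rate $\epsilon_n$ when $\alpha=1$. She closes by asking what happens without boundedness. Her argument, taken from Walker and Hjort (2001), is valid for $\alpha<1$; see also Bhattacharya *et al.* (2019). For $\alpha=1$ the statement needs a correction, explained after Theorem 2.

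On unbounded classes the theory of Ghosal *et al.* (2000) gives Hellinger rates, and Birgé (2004) shows that Hellinger and $L_2$ risks can then differ. Hoffmann *et al.* (2015) describe the limits of testing arguments for losses other than the intrinsic one. Positive $L_2$ results exploit the structure of the prior. Van der Vaart and van Zanten (2011) treat Gaussian priors and Xie *et al.* (2017) treat series priors, both at smoothness above $1/2$. Rosa (2025) weakens the smoothness and boundedness assumptions for such priors. To our knowledge, the $L_2$ rate that (1) itself guarantees below smoothness $1/2$ has not been determined.

We determine it here. Put
$$h_n=\Big(\frac{\epsilon_n^2}{\log n}\Big)^{q},\qquad s_n=\Big(\frac{\epsilon_n^2}{n}\Big)^{q/(4q+1)},\qquad \delta_n=\begin{cases}\max(\epsilon_n,h_n),&\alpha<1,\\ \max(\epsilon_n,h_n,s_n),&\alpha=1.\end{cases}$$
For large $n$ this reads as follows.

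| | $\delta_n=h_n$ when | otherwise |
|---|---|---|
| $\alpha<1$ | $q<1/2$ | $\delta_n=\epsilon_n$ |
| $\alpha=1$ | $q<1/4+1/(8p)$ | $\delta_n=s_n$ |

When $p=q$ we have $s_n=\epsilon_n$ and the two rows agree. The term $s_n$ is the classical radius of signal detection (Ingster, 1993; Baraud, 2002) at error level $e^{-n\epsilon_n^2}$. Our main subject is $h_n$, the price of unboundedness. For $p=q=1/4$ it equals $n^{-1/12}(\log n)^{-1/4}$, against a minimax rate of $n^{-1/6}$.

In Section 2 we prove that (1) always gives the rate $\delta_n$. For a class of systems that includes the trigonometric one, we prove that this rate cannot be improved. For those systems and $q<1/2$, we also show that every prior on $\mathcal R_q(Q)$ has an arbitrarily small contamination whose Bayes' estimator has maximal error at least of order $h_n$ over $\mathcal R_p(Q)$. Section 3 contains final remarks.

## 2. Main Results

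Write $t_n=n\epsilon_n^2=n^{1/(2p+1)}$, so that $\epsilon_n=t_n^{-p}$. The letters $l$ and $m$ denote powers of two, and $m=m(n)$ is determined by $m/2<n\le m$. "Eventually" means almost surely for all large $n$. Positive constants $c,C$ may change from line to line. With $g=r-r_0$ and $\|g\|_n^2=n^{-1}\sum_{i\le n}g(X_i)^2$,
$$\log R_n(r)=\sum_{i\le n}\xi_ig(X_i)-\frac n2\|g\|_n^2 .$$
We use a jointly measurable version of $(r,x)\mapsto r(x)$. By Fubini's theorem the choice is immaterial.

**Theorem 1** *Let $0<q\le p$, $0<\alpha\le1$ and $r_0\in\mathcal R_p(Q)$. If a prior $\Pi$ on $\mathcal R_q(Q)$ satisfies (1), then for some $M$, eventually,*
$$\Pi_n(\{r:\|r-r_0\|_2\ge M\delta_n\})\le e^{-t_n}.$$

*Proof.* Let $\pi_k$ be the $L_2$ projection onto $V_k=\mathrm{span}(\phi_1,\dots,\phi_k)$. Put $K=\lfloor m/\log^2m\rfloor$ and
$$E_n=\{\|v\|_2/2\le\|v\|_n\le2\|v\|_2\ \text{ for all }v\in V_K\}.$$
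As in Cohen *et al.* (2013), we use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For $n$ i.i.d. positive semidefinite $K\times K$ matrices with mean $I$ and norm at most $B$, it shows that the spectrum of their average leaves $[1/4,4]$ with probability at most $2Ke^{-n/(4B)}$. Here $B=L^2K$, so $P_0^\infty(E_n^c)=O(n^{-2})$.

*Step 1: the denominator.* Let $\nu_m$ be any probability measure on the set in (1), taken at index $m$. We claim that, eventually,
$$\int R_n^\alpha\,d\nu_m\ge e^{-(4c_0^2+2)t_m}.\tag{2}$$
Let $S_m=\int\sum_{i\le m}(g-\pi_Kg)^2(X_i)\,d\nu_m(r)$. Then $\mathbb E_0S_m/t_m\le4Q(t_m/K)^{2p}$, which is summable over powers of two. Hence $S_m\le t_m$ eventually. On $E_n\cap\{S_m\le t_m\}$,
$$n\int\|g\|_n^2\,d\nu_m\le8n\int\|g\|_2^2\,d\nu_m+2S_m\le(8c_0^2+2)t_m .$$
Given such a design, $\int\sum_i\xi_ig(X_i)\,d\nu_m$ is centred normal with variance at most $(8c_0^2+2)t_m$. It is therefore eventually at least $-t_m$, and Jensen's inequality gives (2). Taking $\nu_m$ to be the conditioned prior, we obtain $\int R_n^\alpha d\Pi\ge e^{-Ct_n}$ eventually.

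*Step 2: the design.* Put $k(\rho)=\lceil(80\sqrt Q/\rho)^{1/q}\rceil$ and $k_*=k(\delta_n)$. For large $n$,
$$k_*\le C\delta_n^{-1/q}\le Cn\log n/t_n\le K.$$
Let $H$ be the $\|\cdot\|_n$-orthogonal projection onto $V_{k_*}$, and let $T=\sqrt{6\log n}$. Fix $r\in\mathcal R_q(Q)$ with $\rho=\|g\|_2\ge M\delta_n$, where $M\ge1$. We claim that
$$\|Hg\|_n+\|(|g|-T)_+\|_n\ge\rho/4\tag{3}$$
holds on $E_n$ outside an event of probability at most
$$\exp\{-cn\min(\rho^2,\rho^{1/q}\log n)\}\le\exp\{-c\min(M^2,M^{1/q})\,t_n\}.\tag{4}$$
The constant $c$ does not depend on $r$ or $M$.

Let $k=k(\rho)\le k_*$. Since $\rho\le2\sqrt Q$, we have $k\le C\rho^{-1/q}$. Decompose
$$g=v+u+z,\qquad v=\pi_kg,\qquad z=g-\pi_Kg .$$
Then $\|g-v\|_2\le2\sqrt Qk^{-q}\le\rho/40$. On $E_n$ it follows that $\|v\|_n\ge39\rho/80$ and $\|u\|_n\le\rho/20$.

Put $A=T+L\sqrt k\rho$. Since $\|v\|_\infty\le L\sqrt k\rho$, we have pointwise
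$$|z|\le(|z|\wedge A)+(|g|-T)_++|u|.$$
As $Hv=v$,
$$\|Hg\|_n\ge\|v\|_n-\|u\|_n-\|z\|_n\ge\tfrac{31}{80}\rho-\||z|\wedge A\|_n-\|(|g|-T)_+\|_n .$$
So (3) holds unless $\||z|\wedge A\|_n>\rho/10$.

A sum of independent $[0,1]$-valued variables with total mean $\mu$ exceeds $x$ with probability at most $(e\mu/x)^x$. Apply this to $(|z(X_i)|\wedge A)^2/A^2$ with $x=n\rho^2/(100A^2)$. The exceptional event has probability at most $(100e\|z\|_2^2/\rho^2)^x$. Now
$$\|z\|_2^2/\rho^2\le4QK^{-2q}h_n^{-2}\le C(\log^3n/t_n)^{2q},$$
so this probability is at most $e^{-cx\log n}$ for large $n$. Since $A^2\le12\log n+2L^2k\rho^2$, we obtain (4).

*Step 3: the numerator.* Fix $\Lambda>1$. We find events $G_n$ with $P_0^\infty(G_n^c)=O(n^{-2})$ such that, for $M$ and $n$ large and all $r$ as in Step 2,
$$\mathbb E_0[R_n^\alpha(r)\,\mathbb I_{G_n}]\le2e^{-\Lambda t_n}.\tag{5}$$
Given the design, $R_n^\alpha$ has mean $\exp\{-\alpha(1-\alpha)n\|g\|_n^2/2\}\le1$. By (4), it therefore suffices to consider designs in $E_n$ that satisfy (3). If $\alpha<1$, take $G_n=E_n$. Since (3) implies $\|g\|_n\ge\rho/8$, (5) follows.

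Let $\alpha=1$. Put $e_i=Y_i-r_0(X_i)$ and
$$G_n=E_n\cap\{\max_i|e_i|\le T\}\cap\{n\|He\|_n^2\le k_*+2\sqrt{k_*t_n}+2t_n\}.$$
Let $W$ be chi-squared with $k$ degrees of freedom and noncentrality $\lambda$. By Birgé (2001, Lemma 8.1), each of the events
$$W\ge k+\lambda+2\sqrt{(k+2\lambda)x}+2x,\qquad W\le k+\lambda-2\sqrt{(k+2\lambda)x}$$
has probability at most $e^{-x}$. The first bound and the normal tail bound give $P_0^\infty(G_n^c)=O(n^{-2})$.

Given the design, the mean of $R_n(r)\mathbb I_{G_n}$ is the probability of $G_n$ when $e_i=g(X_i)+\xi_i$. By (3) there are two cases.

- If $\|(|g|-T)_+\|_n\ge\rho/8$, then $\max_i|e_i|\le T$ has probability at most $\prod_i\exp\{-(|g(X_i)|-T)_+^2/2\}\le e^{-n\rho^2/128}$.
- Otherwise $n\|He\|_n^2$ has noncentrality $\lambda\ge M^2n\delta_n^2/64$. From $\delta_n\ge s_n$ we get $n^2\delta_n^{4+1/q}\ge t_n$, so $\lambda\ge cM^2\max(t_n,\sqrt{k_*t_n})$. For large $M$, the second chi-squared bound with $x=\Lambda t_n$ shows that $G_n$ has probability at most $e^{-\Lambda t_n}$.

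This proves (5). Integrate it over the prior, and apply Markov's inequality and the Borel–Cantelli lemma. Eventually the numerator is at most $e^{-(\Lambda-1)t_n}$. The theorem follows from Step 1 when $\Lambda$ is large. $\square$

**Corollary 1** *Under the conditions of Theorem 1, $\|\hat r_n-r_0\|_2=O(\delta_n)$ almost surely.*

*Proof.* By convexity, eventually $\|\hat r_n-r_0\|_2\le M\delta_n+2\sqrt Qe^{-t_n}$. $\square$

For $p=q=1/2$ the rate is $\epsilon_n$, so uniform boundedness is not necessary.

**Perforated plateaus.** For the lower bounds we assume that
$$\{\phi_j\}\text{ is complete and }\Big|\int_x^y\phi_j\Big|\le L/j\quad\text{for all }j\text{ and }x,y\in[0,1].\tag{A}$$
The trigonometric, cosine and Walsh–Paley systems satisfy (A) for a suitable $L$. We use two constructions:

- **(H)** for $q<1/2$ and any $\alpha$, to produce the rate $h_n$;
- **(S)** for $\alpha=1$ and $1/4+1/(8p)\le q<p$, to produce the rate $s_n$.

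In (H) the prior draws a tall plateau with tiny random holes. The holes cost almost nothing in $|\cdot|_q$, and the plateau is invisible to the likelihood when they cover the design points beneath it. Construction (S) is the usual mixture from signal detection.

The idea of letting a component that guesses the sample outweigh a thin regular component comes from Barron *et al.* (1999). Castillo (2008) derives lower bounds on rates by discarding sets of small prior mass, as we also do.

**Lemma 1** *Assume (A), and (H) or (S). There is $a>0$ with the following property. For every $\eta>0$ there are $b>0$ and, for large $m$, probability measures $\mu_m$ on $\mathcal R_q(Q/4)$ such that*
$$\int R_n^\alpha(f+g)\,d\mu_m(g)\ge e^{-\eta t_m}R_n^\alpha(f)-e^{-t_m\log m}\tag{6}$$
*with probability $1-O(n^{-2})$, uniformly in $r_0,f\in L_2$. Moreover, $\mu_m$-almost every $g$ has the following form.*

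- *In case (H), $g=a\,d_m^{\,q-1/2}\,\mathbb I_S$, where $d_m=b\epsilon_m^2/\log m$ and $S\subset[0,d_m]$ has measure at least $d_m/2$.*
- *In case (S), $g\perp V_{k_m}$ and $\|g\|_2\ge ak_m^{-q}$, where $k_m=\lceil bs_m^{-1/q}\rceil$.*

*Proof.* (H) Since $q<1/2$, every interval $I$ satisfies
$$|\mathbb I_I|_q^2\le L^2\sum_jj^{2q}\min(|I|,1/j)^2\le C_*^2|I|^{1-2q}.$$
Write $d=d_m$, $N=\lceil2md\rceil$ and $J=\lceil m^{2/(1-2q)}\rceil$. Split $[0,d]$ into $J$ equal cells. Draw $N$ cells independently and uniformly, and let $S$ be what remains after their removal.

For large $m$ we have $N\le J/2$ and $N\le m\le J^{1/2-q}$. Thus $S$ has measure at least $d/2$, and
$$|\mathbb I_S|_q\le C_*d^{1/2-q}+NC_*(d/J)^{1/2-q}\le2C_*d^{1/2-q}.$$
The choice $a=\sqrt Q/(5C_*)$ puts $g$ in $\mathcal R_q(Q/4)$.

Except with probability $e^{-md/3}$, at most $N$ design points lie in $[0,d]$. The removed cells then cover all of them with $\mu_m$-probability at least $J^{-N}$, in which case $R_n(f+g)=R_n(f)$. Finally, $N\log J\le\eta t_m$ for small $b$ and large $m$.

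(S) Write $k=k_m$. Here $s_m\ge h_m$, so $2k\le K$ for large $m$. Since $p>q$, the ratio $k/t_m$ grows like a positive power of $m$. Let $\tilde\mu$ be the law of
$$g=\tau\sum_{k<j\le2k}\gamma_j\phi_j,\qquad \tau^2=2a^2k^{-2q-1},$$
with independent standard normal $\gamma_j$. Let $\mu_m$ be $\tilde\mu$ conditioned on $F=\{k/2\le\sum\gamma_j^2\le2k\}$. On $F$ we have $\|g\|_2\ge ak^{-q}$ and $|g|_q^2\le4^{q+1}a^2$, which is less than $Q/4$ for small $a$.

Since $\tilde\mu(F^c)\le2e^{-k/16}$, Markov's inequality gives $\int_{F^c}R_n(f+g)\,d\tilde\mu\le e^{-t_m\log m}$ with the required probability. It remains to bound the integral against $\tilde\mu$ from below.

Let $\Sigma$ be the covariance matrix of $(g(X_i))_{i\le n}$ under $\tilde\mu$. Put $B=\Sigma(I+\Sigma)^{-1}$ and $y_i=Y_i-f(X_i)$. Then
$$W:=\int\frac{R_n(f+g)}{R_n(f)}\,d\tilde\mu(g)=\det(I+\Sigma)^{-1/2}e^{y^\top By/2}.$$
Given the design, $y$ is normal with covariance $I$. Whatever its mean, $\mathbb E_0e^{-y^\top By/2}\le\det(I+B)^{-1/2}$. In terms of the eigenvalues $\lambda_i$ of $\Sigma$,
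$$\mathbb E_0[W^{-1}\mid X_1,\dots,X_n]\le\prod_i\frac{1+\lambda_i}{\sqrt{1+2\lambda_i}}\le e^{\operatorname{tr}(\Sigma^2)/2}.$$
On $E_n$ we have $\operatorname{tr}(\Sigma^2)\le16km^2\tau^4\le64a^4b^{-4q-1}t_m$, which is at most $\eta t_m$ for large $b$. Hence $W\ge e^{-\eta t_m}$ except with conditional probability $e^{-\eta t_m/2}$. $\square$

Call $f$ *small* if $|f|_p<\sqrt Q/2$ and, in case (H),
$$\int_0^1|f(x)|\,x^{-q-1/2}\,dx\le a/8.$$
Given finite sets $\mathcal N_l$ of small functions and a large $l_0$, define a prior $\Gamma$ on $\mathcal R_q(Q)$ as follows. Draw $l\ge l_0$ with probability proportional to $e^{-\eta t_l}$. Then draw $f$ uniformly from $\mathcal N_l$ and, independently, $g$ from $\mu_l$. Set $r=f+g$.

**Lemma 2** *In the setting of Lemma 1, let $\Pi=(1-w)\Pi_0+w\Gamma$, where $0<w\le1$ and $\Pi_0$ is a prior on $\mathcal R_q(Q)$. Fix $\beta>0$, and let $r_0$ be small. Outside an event of probability $O(n^{-2})$, uniformly in $r_0$, the inequalities*
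$$\int R_n^\alpha\,d\Gamma\ge e^{-\beta t_m},\qquad\int R_n^\alpha\,d\Pi_0\le e^{-(\beta+\eta)t_m}\tag{7}$$
*imply the following for large $n$, with $c>0$ not depending on $w$, $\Pi_0$ or $r_0$.*

- *In case (H), $\Pi_n(\|r-r_0\|_2\le ch_n)\le e^{-\eta t_m}/w$ and $\|\hat r_n-r_0\|_2\ge ch_n$.*
- *In case (S), $\Pi_n(\|r-r_0\|_2\le cs_n)\le e^{-\eta t_m}/w$.*

*Proof.* Choose a power of two $D$ such that, for large $m$, the components $l>Dm$ have $\Gamma$-mass at most $e^{-(\beta+2\eta)t_m}$. By Markov's inequality, they contribute at most $e^{-(\beta+\eta)t_m}$ to $\int R_n^\alpha d\Gamma$, except with probability $e^{-\eta t_m}$. By (7), the components $l\le Dm$ of $\Gamma$ then carry posterior mass at least $1-e^{-\eta t_m}/w$. Let $r=f+g$ belong to one of them.

In case (S), project onto $V_{k_l}^\perp$. For $l_0$ large,
$$\|r-r_0\|_2\ge ak_l^{-q}-\sqrt Qk_l^{-p}\ge ak_{Dm}^{-q}/2,$$
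which is of order $s_n$.

In case (H), put $\psi(x)=(x\vee d_{Dm})^{-q-1/2}$. Then $\|\psi\|_2\le Cd_{Dm}^{-q}\le C/h_n$. On $[0,d_l]$ we have $\psi\ge d_l^{-q-1/2}$, so $\langle g,\psi\rangle\ge a/2$. Since $f$ and $r_0$ are small,
$$\langle r-r_0,\psi\rangle\ge a/4.$$
Every other $r\in\mathcal R_q(Q)$ satisfies $|\langle r-r_0,\psi\rangle|\le C/h_n$, and these have exponentially small posterior mass. Hence $\langle\hat r_n-r_0,\psi\rangle\ge a/8$ for large $n$. The Cauchy–Schwarz inequality gives both assertions. $\square$

We can now attain the bound of Theorem 1 with a prior that depends neither on $n$ nor on the true function.

**Theorem 2** *Assume (A), and let $0<q\le p$ and $0<\alpha\le1$. There are constants $\kappa,c>0$, a prior $\Pi_0$ on $\mathcal R_p(Q)$ and a prior $\Gamma$ on $\mathcal R_q(Q)$ with the following property. For every $w\in(0,1)$ and every $r_0$ in*
$$\mathcal T=\{r:|r|_p\le\kappa,\ \|r\|_\infty\le\kappa\},$$
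*the prior $(1-w)\Pi_0+w\Gamma$ satisfies (1), and*
$$\Pi_n(\{r:\|r-r_0\|_2\le c\delta_n\})\to0\quad\text{almost surely}.$$
*In the cases where $\delta_n=h_n$ for large $n$, also $\|\hat r_n-r_0\|_2\ge ch_n$ eventually.*

*Proof.* Use (H) if $\delta_n=h_n$, and (S) if $\delta_n=s_n>\epsilon_n$. The case $\delta_n=\epsilon_n$ is treated last.

Choose $\kappa$ so that $5\kappa<\sqrt Q$, $(2+4L)\kappa\le1$ and all members of $\mathcal T$ are small. The ellipsoid has $\epsilon$-entropy of order $\epsilon^{-1/p}$. Hence $\mathcal T$ contains $\epsilon_l$-nets $\mathcal N_l$ in $L_2$ with $\log|\mathcal N_l|\le C_1t_l$. Build $\Gamma$ from these nets, with $\eta=1$.

Let $f\in\mathcal N_m$ be within $\epsilon_m$ of $r_0$. By (2), eventually $R_n^\alpha(f)\ge e^{-6t_m}$. By (6), the first inequality in (7) then holds eventually with $\beta=C_1+9$.

To define $\Pi_0$, take $\Lambda\ge2C_1$ and put $j_l=\lceil t_l/\Lambda\rceil$. Draw $l$ with probability proportional to $e^{-\Lambda t_l}$, draw $f$ uniformly from $\mathcal N_l$, and set
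$$r=f+4\kappa j_l^{-p}\phi_{j_l}.$$
Then $|r|_p\le5\kappa$. The added term has norm at most $4\kappa\Lambda^p\epsilon_l$, so the component $l=m$ gives (1). Every atom of component $l$ satisfies $\|r-r_0\|_\infty\le1$ and, by its $j_l$-th coefficient,
$$\|r-r_0\|_2\ge2\kappa j_l^{-p}.\tag{8}$$

When $\|r-r_0\|_\infty\le1$,
$$\mathbb E_0R_n^{\alpha/2}(r)\le\Big(\int e^{-\alpha(r-r_0)^2/8}\Big)^n\le e^{-\alpha n\|r-r_0\|_2^2/16}.$$
Subadditivity of the square root, applied to the atoms of $\Pi_0$, gives
$$\mathbb E_0\Big(\int R_n^\alpha\,d\Pi_0\Big)^{1/2}\le C\sum_l\exp\{-\Lambda t_l/4-\alpha\kappa^2nj_l^{-2p}/4\}.$$
The terms $l\ge m$ sum to $O(e^{-\Lambda t_m/4})$. For $l<m$ and large $m$ we have $nj_l^{-2p}\ge(\Lambda/2)^{2p}t_m/2$. So for large $\Lambda$ the whole sum is $O(e^{-(\beta+1)t_m})$. By Markov's inequality and the Borel–Cantelli lemma, the second inequality in (7) holds eventually, and Lemma 2 applies.

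If $\delta_n=\epsilon_n$, take $\Gamma=\Pi_0$. By Step 1 of Theorem 1, the denominator is eventually at least $e^{-Ct_m}$, with $C$ not depending on $r_0$. As in Lemma 2, the components $l>Dm$ are negligible for large $D$. By (8), the others are at distance at least $c\epsilon_n$ from $r_0$. $\square$

We make two comments. First, the logarithm in $h_n$ cannot be obtained from Hellinger contraction at rate $\epsilon_n$ alone. For $q<1/2$, the function $a\epsilon_n^{2q-1}\mathbb I_{[0,\epsilon_n^2]}$ lies in the ellipsoid and is at Hellinger distance $O(\epsilon_n)$ from zero, but it has $L_2$ norm $a\epsilon_n^{2q}$. The gain arises because hiding such a function costs a power of $n$ in prior mass for each design point beneath it.

Second, take $q=1$, $p=2$ and $\alpha=1$. The classes are uniformly bounded, yet Theorem 2 gives the rate $n^{-9/25}$ instead of $n^{-2/5}$. Theorem 1 of Scricciolo (n.d.) therefore fails as stated. Her display (2) rewrites the likelihood ratio as the square root of a ratio with error variance $\sigma^2/2$. The affinity bound used there would require data of that variance, whereas under $P_0$ the expectation equals one.

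The thin prior $\Pi_0$ in Theorem 2 was chosen to make the loss occur at fixed functions. For the maximal error, no choice of $\Pi_0$ gives protection.

**Theorem 3** *Assume (A), and let $0<q<1/2$, $p\ge q$ and $0<\alpha\le1$. For every prior $\Pi_0$ on $\mathcal R_q(Q)$ there are $c>0$ and a prior $\Gamma$ on $\mathcal R_q(Q)$ such that, for every $w\in(0,1]$, the Bayes' estimator under $(1-w)\Pi_0+w\Gamma$ satisfies*
$$\sup_{r_0\in\mathcal R_p(Q)}P_{r_0}^n(\|\hat r_n-r_0\|_2\ge ch_n)\to1.$$

*Proof.* Let $k=\lceil\theta t_m\rceil$. For $k\ge8$, the Varshamov–Gilbert bound gives at least $2^{k/8}$ vectors $\omega\in\{0,1\}^k$ at mutual Hamming distance at least $k/8$. Put
$$f_\omega=\kappa k^{-p-1/2}\sum_{j\le k}\omega_j\phi_j .$$
These functions satisfy $|f_\omega|_p\le\kappa$, and their mutual squared distances are at least $\kappa^2k^{-2p}/8$. Using $\|f_\omega\|_\infty\le L\kappa k^{1/2-p}$ on $[0,1/k]$ and the Cauchy–Schwarz inequality on $[1/k,1]$, we get
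$$\int_0^1|f_\omega(x)|\,x^{-q-1/2}\,dx\le C\kappa k^{q-p}\le C\kappa .$$
Fix $\kappa$ so that all $f_\omega$ are small.

Let $\tilde f$ be the least squares estimator on $V_k$ from the first $m/2$ observations, and put $A_\omega=\{\|\tilde f-f_\omega\|_2^2\le16k/m\}$. Under $f_\omega$, this event occurs whenever $E_{m/2}$ does and a $\chi^2_k$ variable is at most $2k$. Its probability thus tends to one, uniformly in $\omega$.

Fix $\theta$ so small that $64k/m<\kappa^2k^{-2p}/8$ for large $m$. The events $A_\omega$ are then disjoint, so one of them satisfies $\int P_r^\infty(A_\omega)\,d\Pi_0(r)\le2^{-k/8}$. Call the corresponding function $f^{(m)}$, and take $r_0=f^{(m)}$. Then
$$\mathbb E_0\Big[\mathbb I_{A_\omega}\int R_n\,d\Pi_0\Big]\le2^{-k/8}.$$
Put $\eta=\alpha\theta/100$. By the Jensen and Markov inequalities, with probability tending to one,
$$\int R_n^\alpha\,d\Pi_0\le\Big(\int R_n\,d\Pi_0\Big)^\alpha\le2^{-\alpha k/16}\le e^{-4\eta t_m}.$$

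Build $\Gamma$ by construction (H), with this $\eta$ and $\mathcal N_l=\{f^{(l)}\}$. Since $R_n(f^{(m)})=1$, (6) gives $\int R_n^\alpha d\Gamma\ge e^{-3\eta t_m}$ with probability tending to one. Apply Lemma 2 with $\beta=3\eta$. $\square$

In particular, $\Pi_0$ may be Scricciolo's mixture of sieve priors. Under (A), appending one model of smoothness below $1/2$, with a suitable prior and any positive weight, makes the maximal error over $\mathcal R_p(Q)$ polynomially larger than $\epsilon_n$.

The rate $\epsilon_n$ does survive in weaker norms, up to an exact exponent.

**Corollary 2** *Assume (A), and let $p=q<1/2$, $0<\alpha\le1$ and $1\le u\le2$. Condition (1) implies posterior contraction at rate $\epsilon_n$ in $L_u$, for all priors and true functions in $\mathcal R_q(Q)$, if and only if $u\le1/(1-q)$.*

*Proof.* With $g=r-r_0$, the squared Hellinger distance is $2\int(1-e^{-g^2/8})$, which is of the order of $\||g|\wedge1\|_2^2$. We first check that the posterior contracts at rate $\epsilon_n$ in this distance.

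For $\alpha<1$, we have $\mathbb E_0R_n^\alpha\le\exp(-cn\||g|\wedge1\|_2^2)$. For $\alpha=1$, the Hellinger $\epsilon_n$-entropy of $\mathcal R_q(Q)$ is $O(t_n)$. Theorem 7.1 of Ghosal *et al.* (2000) then gives, for large $M$, tests against Hellinger distance $M\epsilon_n$ with both errors at most $e^{-cM^2t_n}$. In either case, Step 1 of Theorem 1 supplies the denominator bound.

By Hölder's inequality and Theorem 1, with posterior probability tending to one,
$$\|g\|_{L_u}\le\||g|\wedge1\|_2+\|g\|_2\,\||g|\wedge1\|_2^{2/u-1}\le C(\epsilon_n+\epsilon_n^{2q+2/u-1}).$$
This is $O(\epsilon_n)$ when $u\le1/(1-q)$.

Conversely, the posterior in Theorem 2 concentrates on plateaus of index $l\le Dm$. On the set $S$ of such a plateau, $|r-r_0|\ge ad_l^{q-1/2}-2\kappa\ge ad_l^{q-1/2}/2$ for $l_0$ large. Hence
$$\|r-r_0\|_{L_u}\ge c(\epsilon_n^2/\log n)^{q-1/2+1/u},$$
which is of larger order than $\epsilon_n$ when $u>1/(1-q)$. $\square$

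## 3. Final Remarks

For uniform design and trigonometric Sobolev ellipsoids, we have found the exact posterior rate that the prior mass condition guarantees. For a single model, and for fractional posteriors over a list of models, uniform boundedness can be dropped down to smoothness $1/2$ inclusive and no further. Below $1/2$, the worst-case rate of both the posterior and the Bayes' estimator is then $(\epsilon_n^2/\log n)^q$. Neither tempering nor an entropy condition removes this loss, and it occurs at bounded true functions.

The priors in the lower bounds are built for the purpose, so they do not contradict the positive results for Gaussian and series priors. They show that such results must use more than prior mass and entropy. When $\alpha=1$ and $\delta_n=s_n>\epsilon_n$, our rate is exact for the posterior, but we do not claim that it is exact for the Bayes' estimator.

## References

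- Baraud Y. (2002) Non-asymptotic minimax rates of testing in signal detection, *Bernoulli*, 8, 577–606.
- Barron A., Schervish M. J., Wasserman L. (1999) The consistency of posterior distributions in nonparametric problems, *The Annals of Statistics*, 27, 536–561.
- Bhattacharya A., Pati D., Yang Y. (2019) Bayesian fractional posteriors, *The Annals of Statistics*, 47, 39–66.
- Birgé L. (2001) An alternative point of view on Lepski's method, in: *State of the Art in Probability and Statistics*, IMS Lecture Notes, 36, 113–133.
- Birgé L. (2004) Model selection for Gaussian regression with random design, *Bernoulli*, 10, 1039–1051.
- Castillo I. (2008) Lower bounds for posterior rates with Gaussian process priors, *Electronic Journal of Statistics*, 2, 1281–1299.
- Cohen A., Davenport M. A., Leviatan D. (2013) On the stability and accuracy of least squares approximations, *Foundations of Computational Mathematics*, 13, 819–834.
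- Ghosal S., Ghosh J. K., van der Vaart A. W. (2000) Convergence rates of posterior distributions, *The Annals of Statistics*, 28, 500–531.
- Hoffmann M., Rousseau J., Schmidt-Hieber J. (2015) On adaptive posterior concentration rates, *The Annals of Statistics*, 43, 2259–2295.
- Ingster Yu. I. (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives I–III, *Mathematical Methods of Statistics*, 2.
- Rosa P. (2025) $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models, arXiv:2512.20503.
- Scricciolo C. (n.d.) On Bayesian adaptive regression function estimation, Istituto di Metodi Quantitativi, Università "L. Bocconi", Milano.
- Tropp J. A. (2012) User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, 12, 389–434.
- van der Vaart A. W., van Zanten J. H. (2011) Information rates of nonparametric Gaussian process methods, *Journal of Machine Learning Research*, 12, 2095–2119.
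- Walker S., Hjort N. L. (2001) On Bayesian consistency, *Journal of the Royal Statistical Society, Series B*, 63, 811–821.
- Xie F., Jin W., Xu Y. (2017) A theoretical framework for Bayesian nonparametric regression, arXiv:1712.05731.
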